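# The Price of Missing Acknowledgements in Networked Control with Remote and Local Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with Gaussian noise is driven by two controllers. The local one sees the state, and the remote one hears from it over a link that drops packets independently with a fixed probability $p\in(0,1)$. The known optimal design relies on acknowledgements. We ask by what factor the optimal average quadratic cost can rise when they are removed. The answer is expressed through a stiffness $\kappa$ computed from the Riccati equations of the acknowledged problem. Under the standard assumptions of that problem, and with packets allowed to carry more than the current state, the worst factor over plants of all dimensions has exact order $\sqrt{\log\kappa}$. If the local control law must be affine, the worst factor is at least of order $\kappa^{1/5}$. For a two-state vehicle model the factor has exact order $\log^*\kappa$, the iterated logarithm. All constants depend only on $p$.

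## 1 Introduction

In many networked control systems an on-board controller and a ground station act on the same plant. The on-board controller measures the state but has a weak transmitter, so only some of its reports reach the station. When the two inputs must be matched, each side needs to know what the other is about to do.

This model was introduced in [2], and [3] extended it to several local controllers. Liang and Xu [1] solved it with the maximum principle and studied its stabilization. The critical dropout probability was found in [4], and [5] gave an elementary derivation of the optimal laws. In all of these works the local controller learns at once whether its packet has arrived, and [5] points out that the derivation depends on this. The optimal local law applies one gain to the part of the state that the remote controller knows and another gain to the rest. It uses the acknowledgement to tell the two parts apart.

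Missing acknowledgements have mostly been studied for a single controller with a lossy actuator link [6,7]. In that setting, [8] recovers the fate of a packet from the response of the plant. For finite Markov decision processes in which the sender sees the receiver's actions exactly, [9] gives conditions under which those actions can replace acknowledgements. Signalling through the plant goes back to [10]. It gives unbounded gains over linear laws in [11], serves as channel feedback in [12], and conveys a target state in [13]. We know of no earlier result on how much the acknowledgement is worth in the model of [1].

That is the question of this paper. The remote controller can acknowledge by perturbing the plant, but the perturbation is penalized and the noise sometimes hides it. The controllers therefore face a quantitative form of the coordinated attack problem [14]. The contributions, for fixed $p$ and under Assumptions 1 and 2 below, are as follows.

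1. If packets may carry past data, removing acknowledgements multiplies the optimal cost of any plant by $O(\sqrt{\log(2+\kappa)})$.
2. A family of plants of growing dimension attains this order, whatever the packets contain. With other parameters, the same family makes affine local laws lose a factor of order at least $\kappa^{1/5}$.
3. The factor is already unbounded with two states. For an explicit two-state plant its exact order is $\log^*\kappa$.

Two devices are borrowed. One is to embed a bit by rounding a signal to one of two lattices [12,15]. The other is to spend large energy only on rare events, as in the feedback codes of [16,17], where towers of exponentials also occur.

Section 2 gives the upper bound and Section 3 the lower bounds. Section 4 treats the vehicle model, and Section 5 concludes. The proofs are in the appendices.

*Notation:* A prime denotes transposition, and $|x|_P^2=x'Px$. For a real random variable $Y$, $\|Y\|=(EY^2)^{1/2}$. Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between lines. Empty sums are zero.

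## 2 General Case

### 2.1 Problem Formulation

The plant is
$$x_{k+1}=Ax_k+B^Lu^L_k+B^Ru^R_k+\omega_k,\qquad x_0=0,\tag{1}$$
where the $\omega_k$ are i.i.d. $N(0,W)$ with $W\ge0$ and $W\neq0$. Write $B=[B^L\ B^R]$ and $R=\mathrm{diag}(R^L,R^R)$, and let $u_k$ stack the two inputs. The cost is
$$J=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}E\big[|x_k|_Q^2+|u_k|_R^2\big].\tag{2}$$

At time $k$ the local controller sends a real vector $z_k$, which arrives if $\eta_k=1$. The $\eta_k\in\{0,1\}$ are i.i.d. and independent of the noise, with $P(\eta_k=0)=p\in(0,1)$.

**Definition 1.** In an *unacknowledged strategy*, $u^L_k$ and $z_k$ are measurable functions of $x_0,\dots,x_k$, and $u^R_k$ is a measurable function of $(\eta_j,\eta_jz_j)_{j\le k}$. In an *acknowledged strategy*, $z_k=x_k$, and $u^L_k$ may also depend on $\eta_0,\dots,\eta_k$. The infima of (2) over these classes are $J_{\rm no}$ and $J_{\rm ack}$.

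**Assumption 1.** $R>0$, $Q\ge0$, $(A,Q^{1/2})$ is observable, and $(A,B)$ is stabilizable.

**Assumption 2.** $p|\lambda|^2<1$ for each uncontrollable eigenvalue $\lambda$ of $(A,B^L)$.

For $W=I$, Assumption 2 is necessary for $J_{\rm ack}<\infty$ [4, Theorem 1]. The acknowledged problem is solved by
$$Z=A'ZA+Q-K'\Upsilon K,\qquad X=A'\Psi A+Q-L'\Lambda L,\tag{3}$$
where $\Psi=(1-p)Z+pX$ and
$$\Upsilon=B'ZB+R,\quad K=\Upsilon^{-1}B'ZA,\quad \Lambda=(B^L)'\Psi B^L+R^L,\quad L=\Lambda^{-1}(B^L)'\Psi A.$$

**Lemma 1** ([1, Theorem 1, Corollary 1], [4, Lemma 6, Theorem 1]). *Under Assumptions 1 and 2, the recursions associated with (3), started from zero, converge to a solution $(Z,X)$, and $J_{\rm ack}=\mathrm{Tr}(\Psi W)$.*

From the cost formula we need only $J_{\rm ack}\ge\mathrm{Tr}(\Psi W)$. This follows for every $W$ on dividing the finite horizon optimal cost of [1] by the horizon. By standard linear quadratic theory, $Z>0$ and $A-BK$ is Schur stable.

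**Remark 1.** Longer packets would not lower $J_{\rm ack}$. The completion of squares in [1, Appendix B] is unchanged if each received packet reveals all past states.

**Definition 2.** The *stiffness* of the plant is
$$\kappa=\max_{v\ne0}\ |B^Rv|_\Psi^2\big/|v|_{R^R}^2 .$$

It compares the damage done by an unexpected remote input with the price of that input. It does not depend on $W$ or on the choice of coordinates.

**Problem 1.** Bound $J_{\rm no}/J_{\rm ack}$ in terms of $p$ and $\kappa$ alone.

### 2.2 Controllers Design

Let $K^L,K^R$ be the block rows of $K$, and put
$$A_0=A-BK,\quad A_L=A-B^LL,\quad G=\begin{bmatrix}K^L-L\\K^R\end{bmatrix},\quad \mu=2+\frac{\kappa}{1-p},\quad q=p+\frac{1-p}{2\mu}.$$
The next lemma shows that $\kappa$ also controls the stability margin.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for all $x$.*

*(a) Every strategy with square integrable inputs satisfies*
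$$J\le \mathrm{Tr}(ZW)+\limsup_{N\to\infty}\frac1N\sum_{k<N}E|u_k+Kx_k|_\Upsilon^2 .$$

*(b) $|A_0x|_Z^2+|K^Rx|_{R^R}^2\le|x|_Z^2$.*

*(c) $Z\le\Psi\le X\le\mu Z$ and $pX\le\Psi$.*

*(d) $q|A_Lx|_X^2+\frac{1-p}{2}|Gx|_\Upsilon^2\le|x|_X^2$.*

*Proof.* See Appendix A.

The idea of the design is as follows. The local controller handles each disturbance alone for $m$ steps and then assumes that the remote controller has heard of it. If the remote controller has missed $m$ packets in a row, it raises an alarm through the plant. Waiting costs a factor $p^{-m}$. A reliable alarm costs about $\log\kappa$ and has probability $p^m$. The two terms balance at $\sqrt{\log\kappa}$.

A decoding error leaves the controllers with different plans, which can cause further errors. Large updates are therefore confirmed by a lattice code, which can be read even when the plans differ.

*Parameters.* Assume $\kappa>0$ and scale the noise so that $\mathrm{Tr}(\Psi W)=1$. Choose $b$ with $|B^Rb|_\Psi=1$ and $|b|^2_{R^R}=1/\kappa$, and let $f=\Psi B^Rb$. Then
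$$f'B^Rb=1,\qquad f'Wf\le\lambda_{\max}(\Psi^{1/2}W\Psi^{1/2})\le1.\tag{4}$$
Put $\theta=2+\kappa$, and let $m$ be the least positive integer with $p^{-m}\ge\sqrt{\log\theta}$. Let $H=C_1\theta^3$ and $M=\sqrt{C_2\log\theta}$, where $C_1,C_2$ are fixed in Appendix B. The packet is $z_k=(x_0,\dots,x_k)$.

*Memory.* Controller $i\in\{L,R\}$ keeps a plan $\hat x^i_k$ and an index $\ell^i_k$, both zero at $k=0$. The local controller also computes an innovation $n_j$ from $x_0,\dots,x_{j+1}$. The rules below preserve the identity
$$x_k=\hat x^L_k+\tilde x_k,\qquad \tilde x_k=\sum_{j=\ell^L_k}^{k-1}A_L^{k-1-j}n_j .\tag{5}$$
The innovations in this sum are called *pending*. Define
$$g_k(\ell)=\sum_{j=\ell}^{k-m}A_L^{k-j}n_j,\qquad \Gamma_k=\sum_{j=\ell^L_{k-m+1}}^{k-m}q^{-(k-j)/2}|n_j|_X ,$$
both zero for $k<m$. They are determined by $x_0,\dots,x_{k-m+1}$. Time $k$ is called *checked* if $\Gamma_k>H$.

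*Signal and update.* For a plan $v$ let $y(v)=-f'B^RK^Rv$. For a bit $\sigma$ define $s_k(v,\sigma)$ as follows.

- If $\sigma=0$, it is the $s\in[M,3M)$ with $y(v)+s\in M+2M\mathbb Z$.
- If $\sigma=1$ and $k$ is checked, it is the $s\in[0,2M)$ with $y(v)+s\in2M\mathbb Z$.
- If $\sigma=1$ and $k$ is not checked, it is $0$.

Each controller has a bit $\sigma^i_k$. It puts $s^i_k=s_k(\hat x^i_k,\sigma^i_k)$ and updates
$$\hat x^i_{k+1}=A_0\hat x^i_k+B^Rb\,s^i_k+\sigma^i_k\,g_k(\ell^i_k),\qquad 
\ell^i_{k+1}=\begin{cases}\max(\ell^i_k,\,k-m+1),&\sigma^i_k=1,\\ \ell^i_k,&\sigma^i_k=0.\end{cases}\tag{6}$$

*Remote controller.* If $\eta_k=1$, it first overwrites $(\hat x^R_k,\ell^R_k)$ with $(\hat x^L_k,\ell^L_k)$. Let $\tau_k$ be the last reception time up to $k$, or $0$ if there is none. It uses
$$\sigma^R_k=\mathbf 1\{k-\tau_k<m\},\qquad u^R_k=-K^R\hat x^R_k+b\,s^R_k .\tag{7}$$
This is admissible. If $\sigma^R_k=1$, it knows $g_k$ and $\Gamma_k$. If $\sigma^R_k=0$, it needs neither.

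*Local controller.* It applies
$$u^L_k=-K^L\hat x^L_k-L\tilde x_k .\tag{8}$$
On seeing $x_{k+1}$ it forms $Y_k=f'(x_{k+1}-Ax_k-B^Lu^L_k)$. At a checked time it sets $\sigma^L_k=\mathbf 1\{\mathrm{dist}(Y_k,2M\mathbb Z)<M/2\}$. At other times it sets $\sigma^L_k=\mathbf 1\{|Y_k-y(\hat x^L_k)|<M/2\}$. It then records
$$n_k=x_{k+1}-A_0\hat x^L_k-A_L\tilde x_k-B^Rb\,s^L_k .\tag{9}$$
Equations (6) and (9) give (5) by induction.

**Theorem 1.** *Under Assumptions 1 and 2, with packets as in Definition 1,*
$$J_{\rm no}\le C\sqrt{\log(2+\kappa)}\;J_{\rm ack}.$$
*For $\kappa>(1-p)/(2p)$, strategy (6)–(9) meets this bound. For $\kappa\le(1-p)/(2p)$, a linear strategy with $z_k=x_k$ costs at most $3J_{\rm ack}$.*

*Proof.* See Appendix B.

**Remark 2.** The packet need not grow with time. From packet $k$ the remote controller uses only $\hat x^L_k$, $g_k(\ell^L_k)$, $n_{k-m+1},\dots,n_{k-1}$, and which of the times $k,\dots,k+m-1$ are checked. This amounts to $m+1$ vectors and $m$ bits, and $m$ grows like $\log\log\kappa$.

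## 3 Worst Case

### 3.1 Problem Formulation

Let $J_{\rm aff}$ be the infimum of (2) over unacknowledged strategies in which $u^L_k$ is an affine function of $x_0,\dots,x_k$. The coefficients are deterministic and may vary with time. The packets and the remote law remain arbitrary.

**Definition 3.** For fixed $p$, let $\Pi(\bar\kappa)$ be the supremum of $J_{\rm no}/J_{\rm ack}$ over all plants, of any dimension, that satisfy Assumptions 1 and 2 and have $\kappa\le\bar\kappa$. Define $\Pi_{\rm aff}(\bar\kappa)$ in the same way from $J_{\rm aff}/J_{\rm ack}$.

**Problem 2.** Find the order of $\Pi$, and decide whether affine local laws attain it.

### 3.2 Solution to Problem 2

The lower bounds compare two runs of one unacknowledged strategy. Fix a time $t$, and let $\mathcal G$ be generated by $\omega_0,\dots,\omega_{t-1}$ and $\eta_0,\dots,\eta_t$. The *silent run* has the same noise and the same $\eta_0,\dots,\eta_t$, but loses every later packet. Its variables carry a bar. All its remote inputs $\bar u^R_j$ are $\mathcal G$-measurable.

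The local controller can distinguish the runs only through the residuals
$$\nu_j=x_{j+1}-Ax_j-B^Lu^L_j=B^Ru^R_j+\omega_j .$$
For $j\ge t$, the input $u^L_j$ is a function of $\mathcal G$ and $\nu_t,\dots,\nu_{j-1}$, and $\bar u^L_j$ is the same function of $\mathcal G$ and the barred residuals.

**Lemma 3.** *Suppose that $u^R$ is scalar and that $W$ is an orthogonal projection with $WB^R=B^R$.*

*(a) If $\Phi\ge0$ is a function of the inputs up to time $j\ge t$, then $E\bar\Phi\le p^{-(j-t)}E\Phi$.*

*(b) Let $T\ge t$ be a bounded stopping rule that decides at time $j$ from $\mathcal G,\nu_t,\dots,\nu_{j-1}$. Let $\mathcal A$ be an event decided by time $T$, and let $\bar{\mathcal A}$ be its counterpart in the silent run. Then*
$$P(\mathcal A)\log\frac1{P(\bar{\mathcal A})}\le\log2+\frac{|B^R|^2}{2}\,E\sum_{j=t}^{T-1}(u^R_j-\bar u^R_j)^2 .$$

*Proof.* See Appendix C.

For an integer $m\ge1$, $\beta=p^{-m}$ and $\gamma\ge\sqrt\beta$, consider the plant
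$$\xi_{k+1}=\gamma(u^L_{k-m}+u^R_k)+\omega^1_k,\qquad \zeta_{k+1}=\sqrt\beta\,(\omega^3_{k-2m}+u^R_k)+\omega^2_k .\tag{10}$$
The noise components $\omega^1_k,\omega^2_k,\omega^3_k$ are independent standard Gaussians, and variables with negative indices are zero. The state consists of $\xi_k$, $\zeta_k$, the last $m$ local inputs and the last $2m$ values of $\omega^3$. The stage cost is $\xi_k^2+\zeta_k^2+|u_k|^2$. The matrix $A$ is nilpotent and the two delay lines end in $\xi$ and $\zeta$, so Assumptions 1 and 2 hold.

In (10) the remote controller should cancel a disturbance announced $2m$ steps ahead. Halfway to the deadline, the local controller must decide whether to counterbalance that action.

**Theorem 2.** *For each $p\in(0,1)$ and all sufficiently large $\bar\kappa$,*
$$c\sqrt{\log\bar\kappa}\le\Pi(\bar\kappa)\le C\sqrt{\log\bar\kappa},\qquad \Pi_{\rm aff}(\bar\kappa)\ge c\,\bar\kappa^{1/5}.$$
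*Both lower bounds hold within the family (10).*

*Proof.* See Appendix D.

**Remark 3.** In [1]–[5] the optimal local law is linear given the acknowledgements. Without them, Theorems 1 and 2 show that the best affine local law can be worse than a nonlinear one by an unbounded factor. We do not claim that the exponent $1/5$ is sharp.

## 4 A Vehicle Example

As in the aerial vehicle example of [1], let the position error $\zeta_k$ be an integrator. Here only the remote input moves it. That input also excites an attitude error $\xi_k$ unless the local controller opposes it in the same step:
$$\xi_{k+1}=\gamma(u^L_k+u^R_k)+\omega^1_k,\qquad \zeta_{k+1}=\zeta_k+u^R_k+\omega^2_k .\tag{11}$$
Take $Q=R=W=I$. Assumptions 1 and 2 hold for every $p\in(0,1)$.

With acknowledgements, the law $u^L_k=-u^R_k=\eta_k\zeta_k$ is admissible, so $2\le J_{\rm ack}\le3+1/(1-p)$ for all $\gamma$. Since $\Psi\ge I$ and $\mathrm{Tr}\,\Psi\le J_{\rm ack}$, the stiffness has order $\gamma^2$ for large $\gamma$.

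**Theorem 3.** *For plant (11) with $\gamma\ge7$,*
$$c\log^*\gamma\le J_{\rm no}\le C\log^*\gamma .$$
*The upper bound is achieved with $z_k=x_k$, and the lower bound holds for arbitrary packets.*

*Proof.* See Appendix E.

The factor is smaller than for (10) because the local input acts without delay. The local controller can cancel the signal it expects, so a loud confirmation is expensive only when its guess is wrong. The plant itself performs the subtraction that needs a feedback link in [16,17].

## 5 Conclusion

For a fixed dropout probability, under Assumptions 1 and 2 and with unrestricted packets, the acknowledgement is worth a factor of order $\sqrt{\log\kappa}$ in the worst case. Affine local laws can lose a power of $\kappa$, and a two-state plant already loses a factor of order $\log^*\kappa$. We have not determined the worst-case order in a fixed dimension, or whether Theorem 1 holds when packets contain only the current state.

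## Appendix A: Proof of Lemma 2

The two equations in (3) give
$$|x|_Q^2+|u|_R^2+|Ax+Bu|_Z^2=|x|_Z^2+|u+Kx|_\Upsilon^2,\tag{A.1}$$
$$|x|_X^2=\min_v\big\{|x|_Q^2+|v|_{R^L}^2+|Ax+B^Lv|_\Psi^2\big\},\tag{A.2}$$
with the minimum at $v=-Lx$. Taking expectations in (A.1) along (1) and summing gives (a). Setting $u=-Kx$ gives (b).

For (c), induction on the Riccati recursions gives $X\ge Z$, because (A.2) minimizes over fewer inputs with a larger terminal weight. Hence $Z\le\Psi\le X$ and $pX\le\Psi$. Put $D=X-Z$, so that $\Psi=Z+pD$. Take $v=-K^Lx$ in (A.2) and apply (A.1) with $u=(v,0)$:
$$|x|_D^2\le|K^Rx|_{R^R}^2+|B^RK^Rx|_Z^2+p\,|A_0x+B^RK^Rx|_D^2 .$$
Every quadratic seminorm satisfies
$$p\,|v+w|^2\le|v|^2+\frac p{1-p}|w|^2.\tag{A.3}$$
With the definition of $\kappa$, this yields
$$|x|_D^2\le|A_0x|_D^2+(\mu-1)|K^Rx|_{R^R}^2 .$$
Iterate along $A_0^jx\to0$ and use (b). The result is $D\le(\mu-1)Z$.

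For (d), equation (A.2) reads
$$|x|_X^2=|x|_Q^2+|Lx|_{R^L}^2+(1-p)|A_Lx|_Z^2+p|A_Lx|_X^2 .$$
By (A.1) with $u=(-Lx,0)$, we have $|Gx|_\Upsilon^2\le|x|_Q^2+|Lx|_{R^L}^2+|A_Lx|_Z^2$. Use half of the term $(1-p)|A_Lx|_Z^2$ for this inequality, and apply $Z\ge X/\mu$ to the other half. ∎

## Appendix B: Proof of Theorem 1

Both costs scale linearly with $W$, so let $\mathrm{Tr}(\Psi W)=1$. Then $\mathrm{Tr}(ZW)\le1$ and $\mathrm{Tr}(XW)\le1/p$.

**The case $\kappa\le(1-p)/(2p)$.** Use $u^L_k=-K^Lx_k$ and $u^R_k=-K^R\hat x_k$. Here $\hat x_0=0$, $\hat x_k=x_k$ on reception, and $\hat x_k=A_0\hat x_{k-1}$ otherwise. The error $e_k=x_k-\hat x_k$ satisfies
$$e_{k+1}=(1-\eta_{k+1})(A_0e_k+B^RK^Re_k+\omega_k).$$
By (A.3) and Lemma 2(b),
$$E|e_{k+1}|_Z^2\le E|e_k|_Z^2-\tfrac12E|K^Re_k|_{R^R}^2+p .$$
So the time average of $E|K^Re_k|^2_{R^R}$ is at most $2p$. Since $u_k+Kx_k=(0,K^Re_k)$, Lemma 2(a) gives $J\le1+2p(1+\kappa)\le3$.

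**The case $\kappa>(1-p)/(2p)$.** Use (6)–(9). We have $|(0,b)|_\Upsilon^2\le1+1/\kappa\le C$ and $p^{-m}\le C\sqrt{\log\theta}$.

Let $\mathcal E_k=\{|f'\omega_k|\ge M/2\}$. By (4), its probability $\varepsilon$ is at most $2\theta^{-C_2/8}$. Put $r=(p+q)/2$. Since $q-p\ge c/\theta$ and $\theta\ge2$, we have $p+\varepsilon\le r$ once $C_2$ is large enough. In Steps 1–3 the constants $C$ and $C_1$ do not depend on $C_2$.

*Step 1: decoding.* By (4) and (7), $Y_k=y(\hat x^R_k)+s^R_k+f'\omega_k$. The decoding rule therefore has the following property.

**(P)** Outside $\mathcal E_k$, we have $\sigma^L_k=\sigma^R_k$ whenever $k$ is checked or $\hat x^R_k=\hat x^L_k$.

Define
$$d_k=\hat x^R_k-\hat x^L_k,\qquad \Delta_k=\sqrt{\theta/p}\,\big(|d_k|_Z+|s^R_k-s^L_k|\big).$$
From (1) and (7)–(9),
$$n_k-\omega_k=-B^RK^Rd_k+B^Rb\,(s^R_k-s^L_k).$$
Lemma 2(b), Lemma 2(c) and the definition of $\kappa$ give
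$$|n_k-\omega_k|_X\le\Delta_k,\qquad |(0,K^Rd_k)|_\Upsilon\le\Delta_k .\tag{B.1}$$

*Step 2: pending innovations.* Call time $i$ *clean* if $\eta_i=1$ and $\mathcal E_i$ does not occur. Times fail to be clean independently, each with probability at most $r$. At a clean time $\sigma^L_i=1$, by (P). Hence $n_j$ is pending at time $k$ only if no time in $[j+m,k-1]$ is clean.

Let $I_{j,k}$ be the indicator of this last event. It is independent of $(\omega_i,\eta_i)_{i\le j}$, and
$$EI_{j,k}\le r^{k-j-m}\le p^{-m}r^{k-j}.$$
Suppose that each $a_j$ is a function of $(\omega_i,\eta_i)_{i\le j}$. Minkowski's inequality and $1-r/q\ge c/\theta$ give
$$\Big\|\sum_{j<k}I_{j,k}\,q^{-(k-j)/2}a_j\Big\|\le C\theta p^{-m/2}\max_{j<k}\|a_j\| .\tag{B.2}$$

*Step 3: disagreement.* We prove by induction on $k$ that
$$\|\Delta_k\|\le\theta^{-2}.\tag{B.3}$$
Assume this for all earlier times. By (B.1), $E|n_j|_X^2\le C$ for $j<k$. Apply (B.2) at time $j-m+1$ and use $q\ge p$. This gives
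$$\|\Gamma_j\|\le C\theta p^{-m}\le C_1\theta^2=H/\theta\qquad(j\le k),\tag{B.4}$$
and it fixes $C_1$.

Work on the event $\{\tau_k=t\}$. The two memories agree at time $t$ and are not overwritten in $(t,k]$. Let $\mathcal B_t=\bigcup_{j=t}^k\mathcal E_j$. Outside $\mathcal B_t$, property (P) shows successively that the bits and memories agree through time $k$, so $\Delta_k=0$.

To bound $\Delta_k$ on $\mathcal B_t$, note that $\ell^L_j\ge\ell^L_{j-m+1}$. If $\sigma^R_j=1$, then also $\ell^R_j\ge\ell^L_t\ge\ell^L_{j-m+1}$. Lemma 2(d) gives $|A_Lx|_X\le q^{-1/2}|x|_X$. Thus $|\sigma^i_jg_j(\ell^i_j)|_Z\le\sigma^i_j\Gamma_j$ for both controllers. By (6) and Lemma 2(b),
$$|d_{j+1}|_Z\le|d_j|_Z+3M+(\sigma^R_j+\sigma^L_j)\Gamma_j\qquad(t\le j<k).$$
For $j\ge t+m$ we have $\sigma^R_j=0$. Then (P) shows that $\sigma^L_j=1$ requires $\Gamma_j\le H$ or $\mathcal E_j$. Consequently, on $\{\tau_k=t\}$,
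$$\sqrt{p/\theta}\,\Delta_k\le\mathbf 1_{\mathcal B_t}\Big[(k-t+1)(3M+H)+2\sum_{j=t}^{\min(k,t+m)-1}\Gamma_j\Big]+\sum_{j=t}^{k-1}\mathbf 1_{\mathcal E_j}\Gamma_j .$$

The bracket is a function of $x_0,\dots,x_t$. The bracket, the event $\mathcal B_t$ and the event $\{\eta_{t+1}=\dots=\eta_k=0\}$ are therefore independent. By (B.4), the first term restricted to $\{\tau_k=t\}$ has norm at most
$$3p^{(k-t)/2}(k-t+1)^{3/2}\sqrt\varepsilon\,(M+H).$$

Summed over the events $\{\tau_k=t\}$, the last terms equal $\sum_{j<k}\mathbf 1\{\tau_k\le j\}\mathbf 1_{\mathcal E_j}\Gamma_j$. The three factors of each summand are independent, so its norm is at most $p^{(k-j)/2}\sqrt\varepsilon\,H$. Adding these bounds,
$$\|\Delta_k\|\le C\sqrt{\theta\varepsilon}\,(M+H)\le C\,\theta^{1/2-C_2/16}\big(\sqrt{C_2\log\theta}+C_1\theta^3\big).$$
Choose $C_2$, depending only on $p$, so that this is at most $\theta^{-2}$ for all $\theta\ge2$. This proves (B.3), and hence (B.4), for all times.

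*Step 4: the cost.* By (5), (7) and (8),
$$u_k+Kx_k=G\tilde x_k+(0,b)\,s^R_k-(0,K^Rd_k).\tag{B.5}$$
The last term has mean square at most $1$ in the $\Upsilon$-norm, by (B.1) and (B.3).

The signal $s^R_k$ vanishes unless $\sigma^R_k=0$ or $k$ is checked. The first event has probability at most $p^m$. By (B.4), the second has probability at most $\theta^{-2}$. So
$$E(s^R_k)^2\le9M^2(p^m+\theta^{-2})\le C\sqrt{\log\theta}.$$

For the first term of (B.5), put $V_i=|GA_L^i\omega_{k-1-i}|_\Upsilon$ and $I_i=I_{k-1-i,k}$ for $0\le i<k$. By (B.1) and Lemma 2(d),
$$|G\tilde x_k|_\Upsilon\le\sum_iI_iV_i+C\sum_{j<k}I_{j,k}\,q^{-(k-j)/2}\Delta_j .$$
The second sum has norm at most $C$, by (B.2) and (B.3).

Let $\alpha_i=r^{i/2}\|V_i\|$. Telescoping Lemma 2(d) and using $r\le q$ gives
$$\sum_i\alpha_i^2\le\frac{2\,\mathrm{Tr}(XW)}{1-p}\le C.$$
For $i\le l$ we have $I_iI_l=I_l$. Remove the time $k-1-i$ from the interval that defines $I_l$. At least $l-m$ times remain, and whether they are clean is independent of $(V_i,V_l)$. Hence
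$$E[I_iI_lV_iV_l]\le r^{l-m}\|V_i\|\,\|V_l\|\le p^{-m}r^{(l-i)/2}\alpha_i\alpha_l .$$
Since $r\le(1+p)/2$, summing over $i$ and $l$ gives $E(\sum_iI_iV_i)^2\le Cp^{-m}$.

Thus (B.5) has mean square at most $C\sqrt{\log\theta}$ in the $\Upsilon$-norm, uniformly in $k$. Lemma 2(a) completes the proof. ∎

## Appendix C: Proof of Lemma 3

The event $\{\eta_{t+1}=\dots=\eta_j=0\}$ has probability $p^{j-t}$ and is independent of the silent run. On it, the two runs have the same inputs through time $j$. This proves (a).

For (b), condition on $\mathcal G$ and on the whole sequence $\eta$. Then $u^R_j$ is a function of $\nu_t,\dots,\nu_{j-1}$, and given these, $\nu_j$ has law $N(B^Ru^R_j,W)$. The $\bar\nu_j$ are independent with laws $N(B^R\bar u^R_j,W)$. The relative entropy between these two Gaussians is $\frac12|B^R|^2(u^R_j-\bar u^R_j)^2$.

Apply the chain rule to the stopped sequences and average over the conditioning. The relative entropy between the joint laws of the conditioning variables and the stopped residuals is then the last term in (b). By data processing, it is at least the relative entropy between Bernoulli laws with parameters $P(\mathcal A)$ and $P(\bar{\mathcal A})$. That in turn is at least $P(\mathcal A)\log(1/P(\bar{\mathcal A}))-\log2$. ∎

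## Appendix D: Proof of Theorem 2

The upper bound is Theorem 1. For the lower bounds consider (10). Here $W$ is an orthogonal projection, $WB^R=B^R$, and $|B^R|^2=\gamma^2+\beta\le2\gamma^2$.

*The acknowledged cost.* Let $\chi_t$ be the indicator that one of the packets $t+1,\dots,t+m$ arrives. Each of these packets contains $\omega^3_t$. The acknowledged strategy
$$u^L_{t+m}=\chi_t\omega^3_t,\qquad u^R_{t+2m}=-\chi_t\omega^3_t$$
costs at most $1+(1+\beta p^m)+2=5$. Since $B^R(B^R)'\le|B^R|^2W$, Lemma 1 gives
$$J_{\rm ack}\le5,\qquad\kappa\le|B^R|^2\,\mathrm{Tr}(\Psi W)\le10\gamma^2 .$$
We take $\gamma^2=\bar\kappa/10$.

*Choice of a window.* Fix an unacknowledged strategy of finite cost $J$. Necessarily $J\ge2$. Let
$$a_k=E\big[\gamma^2(u^L_{k-m}+u^R_k)^2+\beta(\omega^3_{k-2m}+u^R_k)^2\big]\le E[\xi_{k+1}^2+\zeta_{k+1}^2].$$
By averaging over $t$, there is a time $t$ with
$$a_{t+2m}+\sum_{i=1}^{m-1}p^{m-i}a_{t+i}\le S:=\frac{2J}{1-p}.$$
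Start the silent run at this $t$.

For $1\le i<m$, the input $u^L_{t+i-m}$ is the same in both runs. Lemma 3(a) therefore gives
$$\gamma^2E(u^R_{t+i}-\bar u^R_{t+i})^2\le2a_{t+i}+2p^{-i}a_{t+i}\le4p^{-i}a_{t+i}.$$
Also $u^R_t=\bar u^R_t$. So the energy that separates the two runs satisfies
$$\Sigma:=|B^R|^2\sum_{j=t}^{t+m-1}E(u^R_j-\bar u^R_j)^2\le8\beta S.\tag{D.1}$$

Put $U=u^L_{t+m}+\bar u^R_{t+2m}$ and $\bar U=\bar u^L_{t+m}+\bar u^R_{t+2m}$. By Lemma 3(a),
$$E\bar U^2\le\beta^2S/\gamma^2.\tag{D.2}$$

Suppose now that $S\le\beta/320$. Since $\gamma^2\ge\beta$, we have $E(u^L_{t+m}-\omega^3_t)^2\le2S/\beta$. Hence $|u^L_{t+m}-\omega^3_t|\ge1/4$ has probability at most $0.1$. The variable $\omega^3_t$ is independent of $\mathcal G$, so $|\omega^3_t+\bar u^R_{t+2m}|\le1/2$ has probability at most $1/\sqrt{2\pi}<0.4$. Therefore
$$P(|U|>1/4)\ge1/2.\tag{D.3}$$

*Arbitrary strategies.* By (D.2), $P(|\bar U|>1/4)\le\beta^3/\gamma^2$. Apply Lemma 3(b) with $T=t+m$ and $\mathcal A=\{|U|>1/4\}$. Together with (D.1) and (D.3), it gives
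$$\tfrac12\log(\gamma^2/\beta^3)\le\log2+4\beta S .$$
So in every case
$$S\ge\min\Big\{\frac\beta{320},\ \frac1{8\beta}\log\frac{\gamma^2}{4\beta^3}\Big\}.$$
Choose $m$ with $\sqrt{\log\gamma}\le\beta<\sqrt{\log\gamma}/p$. For large $\gamma$ this gives $J\ge c\sqrt{\log\gamma}$, which proves the lower bound on $\Pi$.

*Affine local laws.* In this case
$$u^L_{t+m}=h+\sum_{j=t}^{t+m-1}h_j'\nu_j,$$
with $h$ measurable for $\mathcal G$ and the $h_j$ deterministic. In the silent run $\bar\nu_j-\omega_j$ is $\mathcal G$-measurable, so $E\bar U^2\ge\sum_jh_j'Wh_j$. Moreover,
$$U-\bar U=\sum_jh_j'B^R(u^R_j-\bar u^R_j),\qquad(h_j'B^R)^2\le|B^R|^2h_j'Wh_j .$$
The Cauchy–Schwarz inequality gives $E(U-\bar U)^2\le\Sigma\,E\bar U^2$. If $S\le\beta/320$, then (D.1)–(D.3) and $\beta S\ge1$ yield
$$\tfrac1{32}\le EU^2\le2(1+\Sigma)E\bar U^2\le18\beta^3S^2/\gamma^2 .$$
Hence $S\ge\min\{\beta/320,\ \gamma\beta^{-3/2}/24\}$. Choosing $m$ with $\gamma^{2/5}\le\beta<\gamma^{2/5}/p$ gives $J\ge c\gamma^{2/5}$. This proves the bound on $\Pi_{\rm aff}$. ∎

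## Appendix E: Proof of Theorem 3

**Upper bound.** Let $a_0=48$ and $a_{i+1}=e^{a_i/8}$. Then $a_{i+1}\ge4a_i$ and $a_{i+1}/16\ge e^{a_i/16}$. Let $N$ be the least index with $a_N\ge\gamma^2$, so that $1\le N\le C\log^*\gamma$. Put $\Theta_i=\min(\sqrt{a_i},\gamma)$ for $0\le i\le N$. Then $\sum_i\Theta_i\le3\gamma$.

Use blocks of length $N+2$. In the block that starts at time $t$, let $\chi=\eta_t$, and let the local controller's first guess of $\chi$ be $\chi_0=0$. For $0\le i\le N$ use
$$u^R_{t+i}=\chi\Theta_i/\gamma,\qquad u^L_{t+i}=-\chi_i\Theta_i/\gamma,\qquad\chi_{i+1}=\mathbf 1\{\chi_i+\xi_{t+i+1}/\Theta_i>1/2\}.$$
At the last step of the block use $u^R=-\chi\zeta_t$ and $u^L=\chi_{N+1}\zeta_t$.

We have $\xi_{t+i+1}=(\chi-\chi_i)\Theta_i+\omega^1_{t+i}$. So $\chi_{i+1}\ne\chi$ requires $|\omega^1_{t+i}|\ge\Theta_i/2$. This event is independent of $\zeta_t$ and has probability at most $2e^{-\Theta_i^2/8}$, which equals $2/a_{i+1}$ for $i<N$.

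Thus $\gamma^2E(u^L+u^R)^2$ is at most $48$ at the first step and at most $2$ at each of the next $N$ steps. At the last step it is at most $2\gamma^2e^{-\gamma^2/8}E\zeta_t^2\le6E\zeta_t^2$. Finally,
$$\zeta_{t+N+2}=(1-\chi)\zeta_t+\frac\chi\gamma\sum_i\Theta_i+\sum_{j=t}^{t+N+1}\omega^2_j ,$$
so $E\zeta_{t+N+2}^2\le pE\zeta_t^2+N+11$. Every expected stage cost is therefore at most $CN$.

**Lower bound.** Fix an unacknowledged strategy of finite cost $J$. Necessarily $J\ge2$. Put $N=\lceil300J\rceil$ and $e_j=\gamma(u^L_j+u^R_j)$. Since $Ee_j^2\le E\xi_{j+1}^2$, averaging gives a time $t$ with
$$E\zeta_{t+N}^2+\frac1N\sum_{j=t}^{t+N-1}Ee_j^2\le2J.\tag{E.1}$$
Below, $j$ ranges over $[t,t+N-1]$. By (E.1), $Ee_j^2\le N^2$.

Start the silent run at $t$, and let $\psi_j=\gamma(u^L_j+\bar u^R_j)$. This is a function of $\mathcal G,\nu_t,\dots,\nu_{j-1}$. Its counterpart in the silent run is $\bar e_j$, so Lemma 3(a) gives $E\bar\psi_j^2\le p^{-N}N^2$. Also
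$$\gamma(u^R_j-\bar u^R_j)=e_j-\psi_j.\tag{E.2}$$

Define increasing thresholds by
$$D_j=2\sum_{i=t}^{j-1}(N^2+y_i),\qquad y_j=p^{-N}N^2e^{8N(1+D_j)} .$$
Let $T$ be the first $j$ with $\psi_j^2>y_j$, and let $T=t+N$ if there is none. In the silent run, Markov's inequality gives $P(\bar T=j)\le e^{-8N(1+D_j)}$.

Apply Lemma 3(b) to the rule $\min(T,j)$ and the event $\{T=j\}$. Before time $T$ we have $\psi_i^2\le y_i$, and $|B^R|^2\le2\gamma^2$. By (E.2), the last term in the lemma is at most $D_j$. Hence $P(T=j)\le1/(8N)$ for each $j$, and $P(T=t+N)\ge7/8$.

By Markov's inequality, $\sum_j|e_j|\le8N^2$ with probability at least $7/8$. Write $y=y_{t+N-1}$, so that $y\ge N^2$. With probability at least $3/4$, (E.2) gives
$$\Big|\sum_j(u^R_j-\bar u^R_j)\Big|\le\frac{8N^2+N\sqrt y}{\gamma}\le\frac{9y}\gamma .$$

Suppose that $\gamma\ge9y$, and write
$$\zeta_{t+N}=\Big[\zeta_t+\sum_j\bar u^R_j+\sum_j\omega^2_j\Big]+\sum_j(u^R_j-\bar u^R_j).$$
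Given $\mathcal G$, the bracket is Gaussian with variance $N$. Its modulus therefore exceeds $\sqrt N/4$ with probability at least $3/4$. So $|\zeta_{t+N}|\ge\sqrt N/4-1\ge\sqrt N/8$ with probability at least $1/2$. This gives $E\zeta_{t+N}^2\ge N/128>2J$, contradicting (E.1).

Hence $\gamma<9y$. Since $D_{j+1}\le4Ny_j$ and $y_j\ge N^2\ge600^2$,
$$y_{j+1}\le y_je^{40y_j^2}\le\exp(\exp y_j).$$
Each step thus raises $\log^*y_j$ by at most $2$, and $\log^*y_t\le CN$. It follows that $\log^*\gamma\le CN\le CJ$. ∎
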